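\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks,citecolor=blue,linkcolor=magenta]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{question}[theorem]{Question}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\normal}{\mathcal{N}}
\newcommand{\eps}{\epsilon}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\sign}{\mathrm{sign}}
\DeclareMathOperator*{\E}{\mathbf{E}}
\DeclareMathOperator*{\pr}{\mathbf{Pr}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

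\title{Agnostic Query Learning of Multi-index Models without PCA}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Diakonikolas, Kane, Kontonis, Tzamos, and Zarifis showed that, with query access to the labels, regular functions of $k$ unknown directions in $\R^d$ can be agnostically learned under the Gaussian distribution in time $\poly(d)\,O(k)^{\poly(1/\eps)}$. Their proof passes to a smoothed learning problem, estimates its gradients accurately, runs PCA on them, and controls the discarded directions with the Poincar\'e inequality.

We give a short proof that avoids these four steps. The learner forms a few random vectors, each from $d$ queries, and fits a polynomial on their span. The analysis of this subspace consists of Bessel's inequality, one variance computation, and Cauchy--Schwarz. The same reduction serves real-valued and Boolean models, and the number of queries is linear in $d$.
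\end{abstract}

\section{Introduction}

\paragraph{Agnostic Learning with Queries}
An agnostic learner receives arbitrary labels and must predict them almost as well as the best function in a given class. Under the Gaussian distribution on $\R^d$, polynomial regression achieves excess error $\eps$ for many classes in time $d^{\poly(1/\eps)}$ \cite{KKMS08,KOS08}. For learners that see only random examples, there is strong evidence that this is necessary even for one halfspace or one ReLU \cite{DKPZ21,DKR23}.

\paragraph{Multi-index Models}
A multi-index model (MIM) is a function that sees its input only through a low-dimensional projection. Diakonikolas, Kane, Kontonis, Tzamos, and Zarifis \cite{DKKTZ23} proved that a learner which may also query labels at points of its choice can learn regular MIMs in time polynomial in $d$, with a fixed exponent. The queries are used to find a subspace, of dimension independent of $d$, on which regression loses little.

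\paragraph{This Work}
In \cite{DKKTZ23} that subspace is a top eigenspace of the gradient outer-product matrix of a smoothed label function. Most of the proof goes into building and analyzing it.

\begin{question}
Can a good subspace be read off directly from the answers to the queries?
\end{question}

We show that it can, and obtain a much shorter proof of their main theorem.

\subsection{Our Results}

\paragraph{Problem Definition}
Let $\normal$ be the standard Gaussian on $\R^d$ and let $y\in L^2(\normal)$ be an unknown label function. A \emph{sample} is a pair $(\x,y(\x))$ with $\x\sim\normal$. A \emph{query} returns $y(\x)$ at a point chosen by the learner. The excess error of a hypothesis $h$ over a class $\mathcal C$ is
\[
\mathcal E_2(h,\mathcal C;y)=\E[(h(\x)-y(\x))^2]-\inf_{f\in\mathcal C}\E[(f(\x)-y(\x))^2].
\]
We say that $f$ \emph{depends on $k$ directions} if $f(\x)=f(\mathrm{proj}_U\x)$ for some subspace $U$ with $\dim U\le k$. Running times count operations on real numbers.

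\subsubsection{Real-valued Multi-index Models}

\begin{definition}[Bounded Variation MIMs \cite{DKKTZ23}]
The class $\mathfrak R(M,L,k)$ consists of the functions $f:\R^d\to\R$ that depend on $k$ directions and satisfy $\E[f^4]^{1/2}\le M$ and $\E[|\nabla f|^2]\le L$.
\end{definition}

Here $\nabla f$ is the weak (Sobolev) gradient, as is also required by \cite[Lemma 6.4]{DKKTZ23}. The class grows with $M$ and $L$, so we may take both to be at least $1$.

\begin{theorem}[Query Learner for Real-valued MIMs]\label{thm:real}
Let $M,L\ge1$, $\eps\in(0,1)$ and $\delta\in(0,1/2)$. There is an algorithm that uses
\[
N_q=d\cdot\min\{d,\poly(kML/\eps)\}\cdot O(\log(1/\delta))
\]
non-adaptive queries, $N_s=(2kML/\eps)^{O(ML/\eps^2)}\log(1/\delta)$ samples, and $\poly(d,N_s)$ time, and has the following guarantee. For every $y\in L^2(\normal)$, with probability at least $1-\delta$ it returns a polynomial $h$ with
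\[
\mathcal E_2(h,\mathfrak R(M,L,k);y)\le\eps\cdot\max\{1,\E[y^2]/M\}.
\]
In particular, the excess error is at most $\eps$ whenever $\E[y^2]\le M$.
\end{theorem}

\paragraph{Comparison with the Original Theorem}
Since $N_s=O(k)^{\poly(M,L,1/\eps)}\log(1/\delta)$, this gives the main result of \cite{DKKTZ23}, Theorem 1.5 there, with queries linear in $d$. For fixed $M$ the exponent is $O(L/\eps^2)$, against $O(L^2/\eps^4)$ in the formal version, Theorem 6.2 there.

The original statement leaves the scale of the labels implicit. Its proof assumes $\E[y^2]\le M$ (Proposition 5.6 there) and replaces $y$ by its truncation at $\sqrt{M/\eps}$. Theorem~\ref{thm:real} covers either convention; for the second, run it with $M/\eps$ in place of $M$. Some such convention is unavoidable: Section~\ref{sec:scale} shows that no learner achieves excess error $\eps$ for labels of unrestricted scale.

\subsubsection{Boolean Multi-index Models}

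The Gaussian surface area of a Borel function $f:\R^d\to\{\pm1\}$ is $\Gamma(f)=\liminf_{t\to0^+}\normal(K_t\setminus K)/t$, where $K=f^{-1}(1)$ and $K_t$ is its $t$-neighborhood.

\begin{definition}[Bounded Surface Area MIMs]
The class $\mathfrak B(\Gamma,k)$ consists of the functions $f:\R^d\to\{\pm1\}$ that depend on $k$ directions and satisfy $\Gamma(f)\le\Gamma$.
\end{definition}

\begin{theorem}[Query Learner for Boolean MIMs]\label{thm:bool}
Let $\Gamma\ge1$, $\eps\in(0,1)$, $\delta\in(0,1/2)$ and $y:\R^d\to\{\pm1\}$. There is an algorithm that uses $d\cdot\min\{d,\poly(k\Gamma/\eps)\}\cdot O(\log(1/\delta))$ non-adaptive queries,
\[
N_s=(2k\Gamma/\eps)^{O(\Gamma^2\log(2/\eps)/\eps^2)}\,\poly(\log(1/\delta))
\]
samples, and $\poly(d,N_s)$ time. With probability at least $1-\delta$ it returns a polynomial $h$ with
\[
\pr[\sign(h(\x))\ne y(\x)]\le\inf_{f\in\mathfrak B(\Gamma,k)}\pr[f(\x)\ne y(\x)]+\eps.
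\]
\end{theorem}

This gives \cite[Theorem 1.13]{DKKTZ23}. That theorem also asks every translate of $f$ to have surface area at most $\Gamma$, which we do not need.

\section{Technical Overview}

\paragraph{Probes}
Suppose that $|y|\le1$. Pick a random center, query $y$ at $d$ nearby points whose displacements are mutually orthogonal, and average the displacement directions with the labels as weights. We call the resulting vector $\g$ a \emph{probe}. It has two properties.
\begin{itemize}
\item \emph{A probe sees every relevant direction.} For a unit vector $\bu$, the Hermite coefficients of $y$ that involve $\bu$ are, up to explicit factors, the correlations of $\g\cdot\bu$ with Hermite polynomials of the center. So $\E[(\g\cdot\bu)^2]$ bounds their low-degree weight.
\item \emph{A probe is short.} It is an average of $d$ orthogonal vectors of length $O(\sqrt d)$, so its length is $O(1)$. Hence $r$ probes estimate $\E[\g\g^\top]$ to error $O(1/\sqrt r)$, whatever $d$ is.
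\end{itemize}

\paragraph{The Span Is Enough}
Let $V$ be the span of $r$ probes. Their empirical second moment is exactly zero on $V^\perp$, so the true second moment is small there. Thus every direction orthogonal to $V$ carries little low-degree weight of $y$. A MIM involves at most $k$ such directions, and averaging them out barely changes its correlation with $y$.

A probe may well have more noise than signal. This does no harm, because useless directions in $V$ cost only dimension, and $\dim V\le r$ by construction. So we need neither accurate gradients nor PCA to filter the noise. Table~\ref{tab:compare} lists the steps that are saved.

\begin{table}[ht]
\centering\small
\caption{The proof in \cite{DKKTZ23}, with the numbering of that paper, and the present proof.}\label{tab:compare}
\medskip
\begin{tabular}{@{}p{0.55\textwidth}p{0.40\textwidth}@{}}
\toprule
Step in \cite{DKKTZ23} & Here\\
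\midrule
Transfer of excess error to and from smoothed labels (Propositions 5.6 and 5.10) & Not needed\\[3pt]
Accurate gradient estimates (Lemmas 5.3 and 5.4) & Not needed\\[3pt]
PCA and a bound on the number of large eigenvalues (Proposition 6.10, Lemma 6.14) & A span and a variance (Lemma~\ref{lem:short})\\[3pt]
Poincar\'e and Efron--Stein inequalities for nested marginalizations (Lemmas 6.6, 6.12 and 6.13) & Bessel (Lemma~\ref{lem:sees}) and Cauchy--Schwarz\\[3pt]
A cited $L_2$-regression theorem (Fact 6.15) & Empirical means (Lemma~\ref{lem:fit})\\[3pt]
A second reduction for Boolean concepts (Proposition 7.3) & The same Proposition~\ref{prop:reduce}\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Work}

\paragraph{Comparison to Prior Work}
We keep from \cite{DKKTZ23} the plan of clipping the labels, finding a subspace with queries, and fitting a polynomial on it. Up to scaling, a probe is a crude version of their gradient estimator, which comes from zeroth-order optimization \cite{NS17}. We do not revisit their proper learners or their hardness results.

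The other closest work is by De, Mossel, and Neeman, on property testing. For noiseless functions they use the span of gradients at random points \cite{DMN19}. To tolerate noise they turn to PCA of sampled gradients, which they analyze with Poincar\'e-type estimates and matrix concentration \cite{DMN21}. Gradient PCA and the Poincar\'e inequality also underlie the sample-based proper learners of \cite{DKKTZ21} and of Tikhonov and Vasilyan \cite{TV26}. Comparing a concept with its average over the discarded directions is common to \cite{DMN21,DKKTZ21,DKKTZ23,TV26}.

Our contribution is the observation that the plain span of inaccurate estimates already works for arbitrary labels, together with its direct analysis. We know of no earlier proof of the two theorems other than that of \cite{DKKTZ23}.

\paragraph{Origins of the Tools}
Orthogonal directions with Gaussian marginals are a known variance-reduction device \cite{YSCHK16,CRSTW18}. Analyzing the span of sampled vectors through a Frobenius-norm variance bound is in the spirit of Frieze, Kannan, and Vempala \cite{FKV04}. The sum in Lemma~\ref{lem:sees} is a low-degree influence in the sense of \cite{KKMO07}, and Lemma~\ref{lem:fit} is the low-degree algorithm of \cite{LMN93} with clipping. The approximating polynomial in Section~\ref{sec:bool}, and with it the exponent in Theorem~\ref{thm:bool}, is that of Pesenti, Slot, and Wiedmer \cite{PSW26}, who follow \cite{FKV20}.

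\section{Roadmap, Notation, and Preliminaries}

\subsection{Roadmap}
Section~\ref{sec:reduce} proves the dimension reduction. Sections~\ref{sec:real} and~\ref{sec:bool} deduce Theorems~\ref{thm:real} and~\ref{thm:bool}. Section~\ref{sec:scale} concerns the scale of the labels and is not used in the proofs.

\subsection{Notation and Preliminaries}

\paragraph{Basic Notation}
We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm. For functions, $\ip{f}{g}=\E_{\x\sim\normal}[f(\x)g(\x)]$, $\|f\|_p$ is the $L^p(\normal)$ norm, and $\|f\|=\|f\|_2$. The clipped value $[t]_B$ is the point of $[-B,B]$ nearest to $t$.

\paragraph{Gaussian Space}
The normalized Hermite polynomials are defined by $e^{tx-t^2/2}=\sum_n H_n(x)t^n/\sqrt{n!}$. Each orthonormal basis $\bu_1,\dots,\bu_d$ of $\R^d$ gives an orthonormal basis $H_\alpha(\x)=\prod_iH_{\alpha_i}(\bu_i\cdot\x)$ of $L^2(\normal)$. We put $\widehat f(\alpha)=\ip{f}{H_\alpha}$ and $|\alpha|=\sum_i\alpha_i$, and write $e_i$ for the $i$-th unit multi-index.

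Let $P_m$ be the orthogonal projection onto polynomials of degree at most $m$. For a subspace $V$, let $\Pi_Vf=\E[f\mid\mathrm{proj}_V\x]$. By Jensen's inequality, $\Pi_V$ increases no $L^p$ norm. If $V$ is spanned by some of the $\bu_i$, then $\Pi_V$ keeps the $H_\alpha$ that involve only those directions and annihilates the rest. Hence $P_m\Pi_V=\Pi_VP_m$ is the orthogonal projection onto polynomials of degree at most $m$ in $\mathrm{proj}_V\x$.

\begin{fact}[Hermite Polynomials; see, e.g., {\cite[Chapters 9 and 11]{OD14}}]\label{fact:hermite}
\leavevmode
\begin{enumerate}
\item[(a)] If $a^2+b^2=1$, then $H_n(aw+bz)=\sum_{j=0}^n\binom nj^{1/2}a^{n-j}b^jH_{n-j}(w)H_j(z)$.
\item[(b)] If $f,\nabla f\in L^2(\normal)$, then $\E[|\nabla f|^2]=\sum_\alpha|\alpha|\widehat f(\alpha)^2\ge m\|f-P_mf\|^2$.
\item[(c)] $\|H_\alpha\|_4^2\le3^{|\alpha|}$.
\end{enumerate}
\end{fact}

Part (a) follows by multiplying two generating functions, (b) is integration by parts and Parseval's identity, and (c) is a case of hypercontractivity. We also use the usual median trick \cite{NY83}.

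\begin{fact}[Confidence Boosting]\label{fact:median}
Let $X$ be a random vector in a Euclidean space with $\E[|X-\mu|^2]\le\sigma^2$. From $O(\log(1/\delta))$ independent copies of $X$, and without knowing $\mu$ or $\sigma$, one can efficiently select a copy that is within $6\sigma$ of $\mu$ with probability at least $1-\delta$.
\end{fact}

\begin{proof}
By the Markov and Hoeffding inequalities, with probability at least $1-\delta$ more than half of the copies are within $2\sigma$ of $\mu$. Among the balls centered at a copy and containing more than half of the copies, take the smallest and select its center. Its radius is at most $4\sigma$, and it contains a copy within $2\sigma$ of $\mu$.
\end{proof}

For $\delta\ge1/36$ a single copy suffices by Markov's inequality, so the selection steps below can be skipped when constant confidence is enough.

\section{From Queries to a Subspace: The Span of the Probes}\label{sec:reduce}

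In this section $|y|\le B$, $m\ge2$ is an integer, $a=\sqrt{1-1/m}$, and $b=\sqrt{1/m}$.

\begin{definition}[Probe]
Draw independently $\w\sim\normal$, a uniformly random $d\times d$ orthogonal matrix $\mathbf Q$, and a radius $R\geq 0$ with $R^2\sim\chi^2_d$. Let $\z_1,\dots,\z_d$ be the columns of $R\mathbf Q$. A probe is the vector
\[
\g=\frac1d\sum_{j=1}^d y(a\w+b\z_j)\,\z_j .
\]
We write $\A=\E[\g\g^\top]$.
\end{definition}

The $\z_j$ are mutually orthogonal, and each is a standard Gaussian vector independent of $\w$.

\begin{center}
\fbox{\parbox{0.93\textwidth}{
\textbf{Input:} Parameters $m,r,\delta$ and query access to $y$.\\
\textbf{Output:} A subspace $V$ with $\dim V\le r$.
\begin{enumerate}
\item If $r\ge d$, return $\R^d$.
\item Draw a batch of independent probes $\g_1,\dots,\g_r$ and let $\widehat\A=\frac1r\sum_{\ell}\g_\ell\g_\ell^\top$. (For confidence $1-\delta$, draw $O(\log(1/\delta))$ batches and keep the one whose $\widehat\A$ is selected by Fact~\ref{fact:median}.)
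\item Return $V=\mathrm{span}(\g_1,\dots,\g_r)$.
\end{enumerate}}}

\smallskip
{\small Algorithm 1: \emph{Dimension Reduction by Probes}}
\end{center}

The algorithm makes $O(d\min\{d,r\}\log(1/\delta))$ queries, at points that do not depend on $y$.

\begin{proposition}[Dimension Reduction]\label{prop:reduce}
Let $\eta>0$ and $r=\lceil(6B/\eta)^4k^2m^2\rceil$. With probability at least $1-\delta$, the output $V$ of Algorithm 1 satisfies
\[
\ip{f-\Pi_Vf}{y}\le\eta\|f\|+\|f-P_mf\|\,\|y\|
\]
for every $f\in L^2(\normal)$ that depends on $k$ directions.
\end{proposition}

The proof rests on the two properties of a probe described in the overview.

\begin{lemma}[Probes See Every Relevant Direction]\label{lem:sees}
For every orthonormal basis $\bu_1,\dots,\bu_d$ and every $i$,
\[
\sum_{|\alpha|\le m,\ \alpha_i\ge1}\widehat y(\alpha)^2\le3m\;\bu_i^\top\A\bu_i .
\]
\end{lemma}

\begin{proof}
Let $\w,\z\sim\normal$ be independent, and let $\alpha_i\ge1$. Consider the $L^2$ expansion $y(a\w+b\z)=\sum_\beta\widehat y(\beta)H_\beta(a\w+b\z)$. By Fact~\ref{fact:hermite}(a), applied in each coordinate, the basis function $H_{\alpha-e_i}(\w)\,(\bu_i\cdot\z)$ occurs in $H_\beta(a\w+b\z)$ only for $\beta=\alpha$, where its coefficient is $\sqrt{\alpha_i}\,a^{|\alpha|-1}b$. Each pair $(\w,\z_j)$ has the law of $(\w,\z)$, so
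\[
\E[(\bu_i\cdot\g)\,H_{\alpha-e_i}(\w)]
=\E[y(a\w+b\z)\,(\bu_i\cdot\z)\,H_{\alpha-e_i}(\w)]
=\sqrt{\alpha_i}\,a^{|\alpha|-1}b\;\widehat y(\alpha).
\]
The random variables $H_{\alpha-e_i}(\w)$ are orthonormal, so Bessel's inequality gives
\[
\bu_i^\top\A\bu_i=\E[(\bu_i\cdot\g)^2]\ge\sum_{\alpha:\,\alpha_i\ge1}\frac{\alpha_i}{m}\Big(1-\frac1m\Big)^{|\alpha|-1}\widehat y(\alpha)^2 .
\]
For $|\alpha|\le m$ the weight is at least $\frac1m(1-\frac1m)^{m-1}\ge\frac1{3m}$.
\end{proof}

\begin{lemma}[Little Is Left Outside the Span]\label{lem:short}
With probability at least $1-\delta$, every unit vector $\bu\perp V$ satisfies $\bu^\top\A\bu\le12B^2/\sqrt r$.
\end{lemma}

\begin{proof}
If $r\ge d$, then $V=\R^d$ and there is nothing to prove. Otherwise, orthogonality of the $\z_j$ gives $|\g|^2\le B^2R^2/d$. Since $\E[R^4]=d(d+2)\le3d^2$, each batch satisfies
\[
\E\big[\|\widehat\A-\A\|_F^2\big]\le\frac{\E[\|\g\g^\top\|_F^2]}{r}=\frac{\E[|\g|^4]}r\le\frac{3B^4}r .
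\]
By Fact~\ref{fact:median}, with probability at least $1-\delta$ the selected batch has $\|\widehat\A-\A\|_F\le12B^2/\sqrt r$. If $\bu\perp V$, then $\widehat\A\bu=0$, and so $\bu^\top\A\bu=\bu^\top(\A-\widehat\A)\bu\le\|\widehat\A-\A\|_F$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:reduce}]
Assume the event of Lemma~\ref{lem:short}, and let $f$ depend only on a subspace $U$ with $\dim U\le k$. Choose an orthonormal basis of $\R^d$ whose first $s$ vectors span $V$ and whose first $s+t$ vectors span $V+U$. Then $t\le k$. Let $S$ be the set of $\alpha$ with $\alpha_i\ge1$ for some $s<i\le s+t$. Since $f$ is a function of the first $s+t$ coordinates,
\[
\ip{f-\Pi_Vf}{y}=\sum_{\alpha\in S}\widehat f(\alpha)\,\widehat y(\alpha).
\]
The two lemmas, applied to $\bu_{s+1},\dots,\bu_{s+t}\perp V$, give
\[
\sum_{\alpha\in S,\ |\alpha|\le m}\widehat y(\alpha)^2\le k\cdot3m\cdot\frac{12B^2}{\sqrt r}\le\eta^2 .
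\]
By Cauchy--Schwarz, the terms with $|\alpha|\le m$ contribute at most $\eta\|f\|$ to the inner product, and the terms with $|\alpha|>m$ contribute at most $\|f-P_mf\|\,\|y\|$.
\end{proof}

\section{Agnostically Learning Real-valued MIMs}\label{sec:real}

Once $V$ is known, the learner only has to estimate the low-degree Hermite coefficients of $y$ on $V$. Here $y$ need not be bounded.

\begin{lemma}[Fitting a Polynomial on $V$]\label{lem:fit}
Let $y\in L^2(\normal)$, $\eta\in(0,1)$ and $\dim V\le r$. From $(2r)^{O(m)}\eta^{-2}\log(1/\delta)$ samples, in time polynomial in $d$ and this number, one can compute a polynomial $h$ of degree at most $m$ in $\mathrm{proj}_V\x$ such that $\|h-P_m\Pi_Vy\|^2\le\eta\|y\|^2$ with probability at least $1-\delta$.
\end{lemma}

\begin{proof}
Fix an orthonormal basis of $V$. There are at most $(r+1)^m$ Hermite polynomials $H_\alpha$ on $V$ with $|\alpha|\le m$. Draw $N$ samples and put $T=N^{1/4}$. Let $h=\sum_\alpha c_\alpha H_\alpha$, where $c_\alpha$ is the empirical mean of $y(\x)\,[H_\alpha(\x)]_T$.

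The variance of $c_\alpha$ is at most $T^2\|y\|^2/N$. Since $|t-[t]_T|\le t^2/T$, Cauchy--Schwarz and Fact~\ref{fact:hermite}(c) give $|\E[c_\alpha]-\widehat y(\alpha)|\le3^m\|y\|/T$. Summing variances and squared biases,
\[
\E\big[\|h-P_m\Pi_Vy\|^2\big]\le\frac{2\,(9r+9)^m}{\sqrt N}\,\|y\|^2 .
\]
Take $N=\lceil(72(9r+9)^m/\eta)^2\rceil$ and apply Fact~\ref{fact:median} to the vector $(c_\alpha)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:real}}

Dividing all functions by $\sqrt M$ turns $(M,L,\eps)$ into $(1,L/M,\eps/M)$. We work in these units and set
\[
\eta=\frac{\eps}{11M},\qquad B=\eta^{-2},\qquad m=\Big\lceil\frac{L}{M\eta^2}\Big\rceil=\Big\lceil\frac{121ML}{\eps^2}\Big\rceil .
\]
The learner obtains $V$ by applying Proposition~\ref{prop:reduce} to the clipped label $\bar y=[y]_B$. It then returns the polynomial $h$ given by Lemma~\ref{lem:fit} for the label $y$ itself. Each step is run with failure probability $\delta/2$. Since $r=\poly(kML/\eps)$, the bounds on queries, samples and time follow. Assume that both steps succeed.

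Put $Y=\max\{1,\|y\|\}$ and $p=P_m\Pi_Vy$, and let $f$ be in the class. Then $\|f\|\le\|f\|_4\le1$, and $\|f-P_mf\|\le\eta$ by Fact~\ref{fact:hermite}(b). Since $y-p$ is orthogonal to both $h$ and $p$,
\begin{equation}\label{eq:excess}
\|h-y\|^2-\|f-y\|^2=\|h-p\|^2-\|f-p\|^2+2\ip{f}{y-p}\le\eta Y^2+2\ip{f}{y-p}.
\end{equation}
Orthogonal projections are self-adjoint, so $\ip{f}{y-p}=\ip{f-\Pi_VP_mf}{y}$. We split this as
\[
\ip{f}{y-p}=
\underbrace{\ip{f-\Pi_Vf}{y-\bar y}}_{\text{clipping error}}
+\underbrace{\ip{f-\Pi_Vf}{\bar y}}_{\text{subspace error}}
+\underbrace{\ip{\Pi_V(f-P_mf)}{y}}_{\text{degree error}} .
\]
Pointwise, $|y-\bar y|\le|y|^{3/2}/\sqrt B$, and hence $\|y-\bar y\|_{4/3}\le\eta Y^{3/2}$. As $\|f-\Pi_Vf\|_4\le2$, H\"older's inequality bounds the clipping error by $2\eta Y^{3/2}$. Proposition~\ref{prop:reduce} bounds the subspace error by $\eta+\eta Y$. Cauchy--Schwarz bounds the degree error by $\eta Y$.

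Thus $\ip{f}{y-p}\le5\eta Y^2$, and \eqref{eq:excess} is at most $11\eta Y^2=(\eps/M)Y^2$ for every $f$ in the class. In the original units this is $\eps\max\{1,\E[y^2]/M\}$. \qed

\section{Agnostically Learning Boolean MIMs}\label{sec:bool}

We use the two classical results behind sample-based learning of concepts with bounded surface area. Both are also used in \cite{DKKTZ23}, and neither involves queries or dimension reduction. For $\rho\in(0,1)$ let $T_\rho f(\x)=\E_{\z\sim\normal}[f(\rho\x+\sqrt{1-\rho^2}\,\z)]$. By Fact~\ref{fact:hermite}(a), $T_\rho H_\alpha=\rho^{|\alpha|}H_\alpha$.

\begin{fact}[Ledoux--Pisier; {\cite[Corollary 14]{KOS08}}]\label{fact:ledoux}
Every Borel $f:\R^d\to\{\pm1\}$ satisfies $\|f-T_\rho f\|_1\le2\sqrt{\pi(1-\rho)}\;\Gamma(f)$.
\end{fact}

\begin{fact}[$L_1$ Regression; {\cite[Theorem 5 and its proof]{KKMS08}}]\label{fact:l1}
Let $(\x,y)$ be a random element of $\R^s\times\{\pm1\}$. With $\poly((s+1)^m,1/\eps,\log(1/\delta))$ samples and time, one can find a polynomial $h$ such that, with probability at least $1-\delta$,
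\[
\pr[\sign(h(\x))\ne y]\le\tfrac12\inf_{\deg q\le m}\E[|q(\x)-y|]+\eps .
\]
\end{fact}

\subsection{Proof of Theorem~\ref{thm:bool}}

Set $\eta=\eps/4$, $\rho=1-\eta^2/(4\pi\Gamma^2)$ and $m=\lceil\ln(1/\eta)/(1-\rho)\rceil$. The learner obtains $V$ from Proposition~\ref{prop:reduce} with $B=1$. It then applies Fact~\ref{fact:l1}, with accuracy $\eps/2$, to samples $(\mathrm{proj}_V\x,y(\x))$. Each step is run with failure probability $\delta/2$. The resource bounds follow from $\dim V\le r=\poly(k\Gamma/\eps)$.

Let $f\in\mathfrak B(\Gamma,k)$ and $\varphi=T_\rho f$. Then $\varphi$ depends on $k$ directions, $|\varphi|\le1$, and $\|\varphi-P_m\varphi\|\le\rho^m\le\eta$. Also $\|f-\varphi\|_1\le\eta$ by Fact~\ref{fact:ledoux}. Since $|t-y|=1-ty$ for $|t|\le1$ and $y=\pm1$, Proposition~\ref{prop:reduce} gives
\[
\|\Pi_V\varphi-y\|_1=\|\varphi-y\|_1+\ip{\varphi-\Pi_V\varphi}{y}\le\|f-y\|_1+3\eta .
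\]
The polynomial $q=\Pi_VP_m\varphi$ on $V$ has degree at most $m$, and $\|q-\Pi_V\varphi\|_1\le\eta$. Hence
\[
\tfrac12\|q-y\|_1\le\tfrac12\|f-y\|_1+2\eta=\pr[f(\x)\ne y(\x)]+\eps/2 ,
\]
and Fact~\ref{fact:l1} completes the proof. \qed

\begin{remark}[Random Labels]
Both theorems hold if each label is drawn afresh from a conditional distribution given $\x$. In inner products, projections and Hermite coefficients, read $y$ and $\bar y$ as the conditional means of the label and of the clipped label. In norms, average over the label as well. The proofs are otherwise unchanged.
\end{remark}

\section{Necessity of a Bound on the Scale of the Labels}\label{sec:scale}

The dependence on the size of $y$ in Theorem~\ref{thm:real} cannot simply be dropped.

\begin{proposition}[Labels of Unrestricted Scale]
Let $\eps<1$ and $n\ge1$. No algorithm that sees at most $n$ labels achieves $\mathcal E_2(h,\mathfrak R(1,1,1);y)\le\eps$ with probability at least $2/3$ for every $y\in L^2(\normal)$.
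\end{proposition}

\begin{proof}
Partition $\R^d$ into $4n$ sets of equal Gaussian measure, and run the algorithm on $y=0$. One of the sets, say $S$, contains none of the examined points with probability at least $3/4$. On this event the algorithm, with the same randomness, returns the same $h$ for both labels $y_\pm=\pm4n\mathbf 1_S$.

The class contains the constants $\pm1$, so the excess error on $y_\pm$ is at least $\|h\|^2-2\ip{h}{y_\pm}+1$. These two numbers sum to at least $2$, so $h$ fails on one of the two labels. Hence for one of them the failure probability is at least $3/8>1/3$.
\end{proof}

\begin{thebibliography}{DKKTZ23}
\small

\bibitem[CRS+18]{CRSTW18}
K.~Choromanski, M.~Rowland, V.~Sindhwani, R.~E. Turner, and A.~Weller. Structured evolution with compact architectures for scalable policy optimization. In \emph{ICML}, 2018.

\bibitem[DKKTZ21]{DKKTZ21}
I.~Diakonikolas, D.~M. Kane, V.~Kontonis, C.~Tzamos, and N.~Zarifis. Agnostic proper learning of halfspaces under Gaussian marginals. In \emph{COLT}, 2021.

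\bibitem[DKKTZ23]{DKKTZ23}
I.~Diakonikolas, D.~M. Kane, V.~Kontonis, C.~Tzamos, and N.~Zarifis. Agnostically learning multi-index models with queries. arXiv:2312.16616, 2023; also in \emph{FOCS}, 2024. Statement numbers and comparisons refer to the arXiv version.

\bibitem[DKPZ21]{DKPZ21}
I.~Diakonikolas, D.~M. Kane, T.~Pittas, and N.~Zarifis. The optimality of polynomial regression for agnostic learning under Gaussian marginals in the SQ model. In \emph{COLT}, 2021.

\bibitem[DKR23]{DKR23}
I.~Diakonikolas, D.~M. Kane, and L.~Ren. Near-optimal cryptographic hardness of agnostically learning halfspaces and ReLU regression under Gaussian marginals. In \emph{ICML}, 2023.

\bibitem[DMN19]{DMN19}
A.~De, E.~Mossel, and J.~Neeman. Is your function low-dimensional? In \emph{COLT}, 2019.

\bibitem[DMN21]{DMN21}
A.~De, E.~Mossel, and J.~Neeman. Robust testing of low-dimensional functions. In \emph{STOC}, 2021. arXiv:2004.11642.

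\bibitem[FKV04]{FKV04}
A.~Frieze, R.~Kannan, and S.~Vempala. Fast Monte-Carlo algorithms for finding low-rank approximations. \emph{Journal of the ACM}, 51(6), 2004.

\bibitem[FKV20]{FKV20}
V.~Feldman, P.~Kothari, and J.~Vondr\'ak. Tight bounds on $\ell_1$ approximation and learning of self-bounding functions. \emph{Theoretical Computer Science}, 808, 2020.

\bibitem[KKMO07]{KKMO07}
S.~Khot, G.~Kindler, E.~Mossel, and R.~O'Donnell. Optimal inapproximability results for MAX-CUT and other 2-variable CSPs? \emph{SIAM Journal on Computing}, 37(1), 2007.

\bibitem[KKMS08]{KKMS08}
A.~T. Kalai, A.~R. Klivans, Y.~Mansour, and R.~A. Servedio. Agnostically learning halfspaces. \emph{SIAM Journal on Computing}, 37(6), 2008.

\bibitem[KOS08]{KOS08}
A.~R. Klivans, R.~O'Donnell, and R.~A. Servedio. Learning geometric concepts via Gaussian surface area. In \emph{FOCS}, 2008.

\bibitem[LMN93]{LMN93}
N.~Linial, Y.~Mansour, and N.~Nisan. Constant depth circuits, Fourier transform, and learnability. \emph{Journal of the ACM}, 40(3), 1993.

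\bibitem[NS17]{NS17}
Y.~Nesterov and V.~Spokoiny. Random gradient-free minimization of convex functions. \emph{Foundations of Computational Mathematics}, 17(2), 2017.

\bibitem[NY83]{NY83}
A.~S. Nemirovsky and D.~B. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.

\bibitem[O'D14]{OD14}
R.~O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.

\bibitem[PSW26]{PSW26}
L.~Pesenti, L.~Slot, and M.~Wiedmer. Agnostic learning in (almost) optimal time via Gaussian surface area. arXiv:2603.06027, 2026.

\bibitem[TV26]{TV26}
S.~Tikhonov and A.~Vasilyan. Proper agnostic learning of functions of halfspaces under Gaussian marginals. arXiv:2605.27594, 2026.

\bibitem[YSC+16]{YSCHK16}
F.~X. Yu, A.~T. Suresh, K.~Choromanski, D.~Holtmann-Rice, and S.~Kumar. Orthogonal random features. In \emph{NIPS}, 2016.

\end{thebibliography}

\end{document}
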